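# Exact High-Rate Laws for Distortion and Generation with Riemannian Companded Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A token generator with $K$ intervals on each of $m$ latent axes loses accuracy both in individual reconstructions and in its output distribution. The analysis of RiCoTA bounds the first loss by $m$ times a sum of coordinatewise distortions, minimizes that bound by a cube-root allocation, and bounds the second loss through the first. We sharpen both steps. For every latent law with uniform marginals, including singular laws, we give the exact leading distortion along a density-one set of alphabet sizes. It contains an explicit arithmetic resonance term. The sharp worst-case factor is $(m+1)/2$, and shifting the cells reduces it to at most $1$ for every law. For a positive $C^1$ latent density and an essentially injective decoder, we also determine the least squared Wasserstein generation error over all product grids and all code priors. It is of order $K^{-4}$, whereas reconstruction bounds give $K^{-2}$. Its exact constant is attained by a fifth-root allocation. Cube-root cells can miss this constant by an arbitrarily large factor.

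## 1 Introduction

A generator built on finite codes must decide where to place its cells. RiCoTA (Anonymous, 2026) quantizes each latent coordinate, samples uniformly inside the selected box, and decodes onto a Riemannian manifold. Its Theorem 1 bounds the mean squared geodesic distortion by

$$\frac{m}{6K^2}\sum_{j=1}^m\int_0^1\frac{\gamma_j}{\lambda_j^2}+o(K^{-2}),\tag{1}$$

where $\gamma_j$ is the decoder response and $\lambda_j$ is the density of cell boundaries. The choice $\lambda_j\propto\gamma_j^{1/3}$ minimizes this bound. Its Theorem 2 then bounds generation error in terms of reconstruction error.

Two questions remain. The first is the true size of the distortion. Functional quantization theory removes the factor $m$ when the latent vector has a regular joint density (Misra et al., 2011; Sun et al., 2013). However, ten of RiCoTA's fourteen geometric configurations have more latent coordinates than manifold dimensions. Their latent laws are typically singular, so rounding errors on different axes can stay correlated as the cells shrink. The second question is whether good cells for reconstruction are good cells for generation, where a sample need not be close to any particular observation.

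We answer the first question without assuming a joint density. Theorem 1 identifies the surviving correlations and the sharp replacement for $m$. Theorem 2 shows that shifted cells always achieve the bound (1) divided by $m$, and gives lower bounds over all product grids.

Theorem 3 answers the second question in the negative. It gives the exact optimal generation error, with a converse covering every grid and every prior. The optimal cells depend on the latent score and on a Schur complement of the decoder metric, and the optimal prior is a correction of the true code law.

## 2 Problem Setup

**Core notation.** Let $Q=[0,1]^m$. The latent vector $U\in Q$ has uniform marginals and otherwise arbitrary law. The decoder $\mathcal D:Q\to\mathcal M$ takes values in a connected Riemannian manifold $(\mathcal M,g)$. We absorb RiCoTA's distance normalization into $g$ and write

$$d(u,v)=d_g(\mathcal D(u),\mathcal D(v)),\qquad G_{ij}=g(\partial_i\mathcal D,\partial_j\mathcal D),\qquad |v|_G^2=v^\top Gv .$$

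The decoder response is $\gamma_j(s)=\mathbb E[G_{jj}(U)\mid U_j=s]$. The decoder and the law of $U$ are fixed as $K\to\infty$.

**Grids and errors.** A *grid* $\mathcal P$ is a product of finite partitions of $[0,1]$ into intervals of positive length. It is a *$K$-grid* if each axis has at most $K$ intervals. Given $U$, draw $\widetilde U$ uniformly from its cell. The distortion is

$$\mathcal E(\mathcal P)=\mathbb E\,d(U,\widetilde U)^2 .$$

A *prior* $\pi$ is a probability vector on the cells. It defines a density $f_\pi$ that is constant on each cell, and a generated law $\rho_{\mathcal P,\pi}=\mathcal D_\sharp(f_\pi\,du)$. We compare this law with the law $\rho$ of $\mathcal D(U)$, using the Wasserstein distances $W_p$ induced by $d_g$. The *true code law* $\Pi$ is the law of the cell containing $U$. It is the population maximum-likelihood prior.

**Companders.** We call $\lambda=(\lambda_j)$ *admissible* if each $\lambda_j$ is continuous and positive on $[0,1]$ with unit integral. Put $A_j(s)=\int_0^s\lambda_j$. The grid $\mathcal P_K(\lambda)$ cuts axis $j$ wherever $KA_j(s)\in\mathbb Z$. Set

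$$a_j=\int_0^1\frac{\gamma_j}{\lambda_j^2},\qquad a=\sum_ja_j,\qquad S_{\rm dist}=\sum_j\Big(\int_0^1\gamma_j^{1/3}\Big)^3 .$$

We write $B_1,B_2,B_3$ for the 1-periodic functions that equal $t-\frac12$, $t^2-t+\frac16$ and $t^3-\frac32t^2+\frac12t$ on $[0,1)$.

**Assumptions.** Each result says which of the following it uses.

- **(A)** $\mathcal D$ is Lipschitz, and is differentiable at $U$ almost surely.
- **(B)** $\mathcal D\in C^1(Q)$, and $U$ has a strictly positive density $f\in C^1(Q)$.
- **(C)** There is a relatively open set $\Omega\subseteq Q$ of full Lebesgue measure such that, for $u\in\Omega$, $G(u)$ is invertible and $\mathcal D^{-1}(\mathcal D(u))=\{u\}$.

Every $C^1$ decoder on $Q$ satisfies (A) for every latent law. Angular coordinates on spheres and tori satisfy (C), with $\Omega$ the open cube.

## 3 Shifted Cells and Generation-Aware Allocation

### 3.1 Resonant lines and shifted cells

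For $i<j$, define a finite signed measure on the plane by

$$\nu_{ij}(H)=\mathbb E\left[\frac{G_{ij}(U)}{\lambda_i(U_i)\lambda_j(U_j)}\,\mathbf 1\{(A_i(U_i),A_j(U_j))\in H\}\right].$$

A *resonant line* is a set $\ell=\{(x,x'):p_\ell x-q_\ell x'=c_\ell\}$, where $p_\ell\ge1$ and $q_\ell\ne0$ are coprime integers and $c_\ell\in\mathbb R$. Distinct lines meet in $|\nu_{ij}|$-null sets. Hence only countably many have positive mass, and the sum

$$R_K=\sum_{i<j}\sum_\ell\frac{\nu_{ij}(\ell)}{p_\ell q_\ell}\,B_2(Kc_\ell)\tag{2}$$

converges absolutely.

Resonance depends on the relative phases of the axes. For $\theta\in[0,1)^m$, the *shifted grid* $\mathcal P_K(\lambda,\theta)$ cuts axis $j$ wherever $(K-1)A_j(s)+\theta_j\in\mathbb Z$. It is still a $K$-grid.

### 3.2 Generation response

Under (B), define

$$\kappa_j(u)=\min_{v:\,v_j=1}|v|^2_{G(u)},\qquad \beta_j(s)=\mathbb E\big[\kappa_j(U)\,(\partial_j\log f(U))^2\,\big|\,U_j=s\big],$$

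$$S_{\rm gen}=\sum_j\Big(\int_0^1\beta_j^{1/5}\Big)^5 .$$

Where $G$ is invertible, $\kappa_j=1/(G^{-1})_{jj}$. This is the least squared cost of moving mass across the level sets of $u_j$ when it may also slide along them. The score appears because uniform sampling changes the distribution only where the density varies.

### 3.3 Corrected code prior

Let $w$ be the vector field with components $w_j(u)=\partial_jf(u)/\lambda_j(u_j)^2$. For $z\in C_c^\infty((0,1)^m;\mathbb R^m)$ and a cell $H$, set

$$\pi_z(H)=\Pi(H)-K^{-2}\int_H\operatorname{div}z.\tag{3}$$

Under (B), this is a prior for large $K$. Taking $z$ close to $w/12$ in $L^2$ cancels the large-scale smoothing caused by cell averaging. The cost of omitting the correction will be expressed through

$$J(\lambda)=\sup_{\zeta\in C^\infty(Q)}\int_Q\big(2\,w\cdot\nabla\zeta-f\,|\nabla\zeta|^2_{G^{-1}}\big)\,du .$$

## 4 Theoretical Analysis

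Theorems 1 and 2 concern the distortion bounded in (1). The remaining results concern generation. All proofs are in Appendix A.

**Theorem 1 (Exact distortion for arbitrary latent laws).** Assume (A), and let $\lambda$ be admissible. Then

$$K^2\mathcal E(\mathcal P_K(\lambda))=\frac a6+R_K+\epsilon_K,\qquad \frac1N\sum_{K\le N}|\epsilon_K|\longrightarrow0.\tag{4}$$

If every pair $(U_i,U_j)$ with $i\ne j$ has a density, then $R_K=0$ and $\epsilon_K\to0$. For every law, along the full sequence of $K$,

$$\frac a{12}-o(1)\le K^2\mathcal E(\mathcal P_K(\lambda))\le\frac{a+(\sum_j\sqrt{a_j})^2}{12}+o(1)\le\frac{m+1}{2}\cdot\frac a6+o(1).\tag{5}$$

In particular, $\epsilon_K\to0$ outside a set of integers of density zero. Section 6 shows that this exceptional set is necessary and that $(m+1)/2$ is attained for every $m$.

**Theorem 2 (Removing the dimension factor, with a converse).** Let $\mathcal E_K^*$ be the infimum of $\mathcal E$ over all $K$-grids.

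1. Under (A), for each admissible $\lambda$ there are deterministic shifts $\theta_K$ such that $K^2\mathcal E(\mathcal P_K(\lambda,\theta_K))\le a/6+o(1)$. Consequently $\limsup K^2\mathcal E_K^*\le S_{\rm dist}/6$.
2. If $\mathcal D\in C^1(Q)$ and each $\gamma_j$ is positive almost everywhere, then $\liminf K^2\mathcal E_K^*\ge S_{\rm dist}/12$.
3. If, in addition, every pair of distinct coordinates has a density, then $K^2\mathcal E_K^*\to S_{\rm dist}/6$.

Part 3 allows $U$ to lie on a two-dimensional surface for any $m$. The competing grids may depend on $K$ arbitrarily.

**Theorem 3 (Exact generation error and fifth-root allocation).** Assume (B) and (C).

1. Over all $K$-grids and all priors,
$$\lim_{K\to\infty}K^4\inf_{\mathcal P,\pi}W_2^2(\rho,\rho_{\mathcal P,\pi})=\frac{S_{\rm gen}}{720}.\tag{6}$$
2. For admissible $\lambda$,
$$\lim_{K\to\infty}K^4\inf_\pi W_2^2(\rho,\rho_{\mathcal P_K(\lambda),\pi})=\frac1{720}\sum_j\int_0^1\frac{\beta_j}{\lambda_j^4}.\tag{7}$$
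3. If (C) holds with $\Omega=Q$, the true code law satisfies
$$\lim_{K\to\infty}K^4W_2^2(\rho,\rho_{\mathcal P_K(\lambda),\Pi})=\frac1{720}\sum_j\int_0^1\frac{\beta_j}{\lambda_j^4}+\frac{J(\lambda)}{144},\tag{8}$$
and $J(\lambda)>0$ unless $f$ is constant.
4. If $f$ is not constant, then $\inf_{\mathcal P,\pi}W_1(\rho,\rho_{\mathcal P,\pi})=\Theta(K^{-2})$.

The allocation $\lambda_j\propto\beta_j^{1/5}$ attains (6) when it is admissible. Otherwise admissible approximations approach (6). The priors (3) approach the constant in (7). By (8), maximum likelihood is strictly suboptimal for an embedding decoder whenever the latent coordinates are dependent.

**Corollary 1 (Second-order end-to-end control).** Assume only (B), and fix an admissible $\lambda$. Suppose $U$ encodes $X\sim\rho^*$, and let $\mathcal L_{\rm clean}=\mathbb E\,d_g^2(X,\mathcal D(U))$. There is a constant $C$ such that, for all $K$ and $\pi$,

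$$W_1(\rho^*,\rho_{\mathcal P_K(\lambda),\pi})\le\sqrt{\mathcal L_{\rm clean}}+\frac C{K^2}+\operatorname{diam}\mathcal D(Q)\sqrt{\tfrac12\mathrm{KL}(\Pi\|\pi)} .$$

RiCoTA's bound has the root quantized reconstruction loss in place of the first two terms. For a perfect autoencoder with $a>0$, that quantity has order $K^{-1}$ by (5).

Second-order generation is also possible with overcomplete latents, if the prior is chosen freely.

**Proposition 1 (Overcomplete decoders).** Let $\mathcal M$ be compact without boundary, and let $\rho^*=\varrho\,d\mathrm{vol}$ with $\sqrt\varrho\in H^1(\mathcal M)$. Suppose $\mathcal D\in C^2(Q)$ and each point of $\mathcal M$ is the image of an interior point where $d\mathcal D$ is onto. Then there is a constant $C$ such that every grid with interval lengths at most $h$ has a prior satisfying $W_2(\rho^*,\rho_{\mathcal P,\pi})\le Ch^2$.

## 5 Related Work

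**Functional quantization.** Companding and the cube-root rule go back to Bennett (1948) and Panter and Dite (1951). Misra et al. (2011) and Sun et al. (2013) derive additive distortion formulas for functions of separately quantized variables with a joint density. The nonresonant case of (4) is the uniform-resampling analogue of their formula. Theorems 1 and 2 also cover laws for which additivity is false.

**Correlated quantization errors.** Jimenez et al. (2007) and Borodachov and Wang (2009) study limiting errors for linear frame expansions of a source with a density, where rational dependence governs the limit. Their work is the closest precedent for (2). Our formula permits arbitrary dependence, nonlinear companders and a varying metric. Averaging over shifts is the classical dithering idea (Schuchman, 1964).

**Wasserstein approximation.** The order $K^{-2}$ alone is not new. For positive smooth densities on dyadic Euclidean grids, it follows from the Haar estimate of Niles-Weed and Berthet (2022, Proposition 1). In one dimension the problem reduces to piecewise linear approximation, where the constants $1/120$ and $1/720$ and the fifth-root rule are classical (see McClure, 1975).

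We use the linearization of $W_2$ by a negative Sobolev norm (Peyre, 2018; Ambrosio et al., 2019), together with correctors and oscillating test functions from homogenization (Jikov et al., 1994). Proposition 1 combines standard inequalities. Its cellwise logarithmic Sobolev step also appears in Cont and Heidari (2026, Lemma 5.4). To our knowledge, the multivariate Riemannian constants (6)–(8) and the converse over all grids and priors are new.

**Token and manifold generators.** Hu et al. (2026) study the statistical cost of a vocabulary, with point-valued dequantization and a first-order distortion term. Wu et al. (2026) characterize rate–distortion–perception limits on manifolds when the decoder reproduces the conditional source law. Here sampling inside a cell is fixed to be uniform, and we compute the resulting error.

## 6 Worked Examples

**Cube-root cells can lose a factor $m$ in distortion.** Let $U=(T,\dots,T)$ with $T$ uniform, and let $\mathcal D(u)=m^{-1}\sum_ju_j$. This autoencoder reconstructs $T$ exactly. Here $\gamma_j=m^{-2}$, the cube-root rule gives $\lambda_j=1$, and $a=S_{\rm dist}=1/m$. All rounding errors coincide, so

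$$K^2\mathcal E=\frac{1+1/m}{12}=\frac{m+1}{2}\cdot\frac a6 .$$

Thus (5) is sharp. Now take $\theta_j=(j-1)/m$. The identity $\sum_jB_1(x+\theta_j)=B_1(mx)$ gives $K^2\mathcal E\to(1+1/m)S_{\rm dist}/12$, which is smaller by exactly a factor $m$. Letting $m$ grow shows that $1/12$ is the best universal constant in Theorem 2(2).

**Exceptional alphabet sizes occur.** Let $U_1$ be uniform, and obtain $U_2$ by flipping each binary digit of $U_1$ independently with probability $1/4$. Take $\mathcal D(u)=u_1+u_2$ and $\lambda_j=1$. The conditional law of $U_2$ given $U_1$ has no atoms, so $R_K=0$. For $K=2^k$, however, $\mathbb E[B_1(KU_1)B_1(KU_2)]=1/24$. Hence $\epsilon_K=1/12$ at every power of two.

**Cube-root cells can lose any factor in generation.** Let $\mathcal D$ be the identity on $[0,1]^2$, so that cube-root cells are uniform. With $I=\int|\nabla f|^2/f$, we have $\sum_j\int\beta_j=J=I$. The true code law gives the constant $I/120$, and the best prior on the same cells gives $I/720$.

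Now take $f(u)=1+k(u_1)k(u_2)$, where $k$ is smooth and nonzero, has mean zero, satisfies $|k|<1$, and is supported in an interval of length $\delta$. Each $\beta_j$ is supported in that interval, so Hölder's inequality gives $S_{\rm gen}\le\delta^4I$. Cube-root cells with the true code law therefore lose a factor of at least $6\delta^{-4}$.

**The density assumption in Theorem 3(3) matters.** Let $U=(T,T)$ and let $\mathcal D$ be the identity. For any $K$-grid, the conditional independence of the coordinates of $\widetilde U$ gives

$$W_2^2(\rho,\rho_{\mathcal P,\Pi})\ge\tfrac12\mathbb E(\widetilde U_1-\widetilde U_2)^2\ge\frac1{12K^2}.$$

## 7 Limitations and Future Work

The results concern a fixed representation at the population level, and the exact constants are asymptotic. We do not analyze the estimation of $\beta_j$ or report trained models. When coordinate pairs are singular, Theorem 2 determines the optimal distortion only within a factor of two. Theorem 3 assumes more than RiCoTA's generation bound, and for overcomplete decoders we give only an upper rate. Unbounded latent quantile functions need a separate tail analysis.

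## 8 Conclusion

The factor $m$ in (1) can be removed for every latent law by shifting the cells, and the unshifted distortion obeys an explicit resonance formula. Under (B) and (C), generation follows a different law. Its optimal squared error is $(S_{\rm gen}/720+o(1))K^{-4}$, approached by fifth-root cells and a corrected prior.

## A Proofs

### A.1 Local geometry, averaging and allocation

For a grid, let $\Delta_j(s)$ be the length of the interval containing $s$ on axis $j$. Let $t_j(s)\in[0,1)$ be the relative position of $s$ in that interval. Put $y_j=K\Delta_j$ and $b_j=t_j-\frac12$. The integral $\int_0^1y_j^{-1}$ equals the number of intervals divided by $K$. With $y$ and $b$ evaluated at $U$,

$$K(\widetilde U-U)=y\odot(\xi-b),\tag{9}$$

where $\odot$ is the coordinatewise product and $\xi$ is uniform on $[-\frac12,\frac12]^m$, independent of $U$. On $\mathcal P_K(\lambda)$, uniform continuity of $\lambda_j$ gives, uniformly on $[0,1)$,

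$$y_j=\lambda_j^{-1}+o(1),\qquad b_j=B_1(KA_j)+o(1).\tag{10}$$

At a point of differentiability, normal coordinates give

$$d(u,v)^2=|v-u|^2_{G(u)}+o(|v-u|^2).\tag{11}$$

The remainder is uniform in $u$ when $\mathcal D\in C^1(Q)$.

**Lemma A.1 (Cell averaging).** Consider a sequence of grids on a cube. Let $\Phi_K$ be uniformly bounded, have integral zero on each cell, and vanish on cells of diameter greater than $\delta_K$, where $\delta_K\to0$. Then $\int F\Phi_K\to0$ for every $F\in L^1$.

*Proof.* For continuous $F$, subtract its value at the center of each cell and use uniform continuity. The general case follows by approximation in $L^1$. ∎

**Lemma A.2 (Root laws).** Let $F\ge0$ be bounded and measurable on $[0,1]$, and let $r>0$. Every positive function $y$ with $\int y^{-1}<\infty$ satisfies

$$\int Fy^r\ge\Big(\int F^{1/(r+1)}\Big)^{r+1}\Big(\int y^{-1}\Big)^{-r}.$$

The infimum of $\int F\lambda^{-r}$ over admissible $\lambda$ is $(\int F^{1/(r+1)})^{r+1}$.

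*Proof.* The inequality is Hölder's. The density proportional to $(F+\varepsilon)^{1/(r+1)}$ gives a value at most $(\int(F+\varepsilon)^{1/(r+1)})^{r+1}$. Approximate it almost everywhere by continuous functions with the same positive upper and lower bounds, normalize, and let $\varepsilon\downarrow0$. ∎

### A.2 Proof of Theorem 1

By (A), $G(U)$ and $Kd(U,\widetilde U)$ are uniformly bounded. Equations (9)–(11) and bounded convergence give

$$K^2\mathcal E(\mathcal P_K(\lambda))=\frac a{12}+\mathbb E|Z|^2_{G(U)}+o(1),\qquad Z_j=\frac{B_1(KA_j(U_j))}{\lambda_j(U_j)}.\tag{12}$$

**Diagonal terms.** By (10) and Lemma A.1 with $\Phi_K=b_j^2-\frac1{12}$, we have $\mathbb E[G_{jj}Z_j^2]\to a_j/12$. Minkowski's inequality gives

$$0\le\mathbb E|Z|_G^2\le\Big(\sum_j\sqrt{\mathbb E[G_{jj}Z_j^2]}\Big)^2 .$$

Together with $(\sum_j\sqrt{a_j})^2\le ma$, this proves (5).

**Fourier truncation.** Fix $i<j$ and write $\nu=\nu_{ij}$. This pair contributes $2T_K$ to (12), where

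$$T_K=\int B_1(Kx)B_1(Kx')\,d\nu .$$

Replacing $B_1$ by its Fourier sum $B_1^{(M)}$ of order $M$ gives

$$T_{K,M}=\sum_{0<|n|,|l|\le M}\frac1{4\pi^2nl}\int e^{2\pi\mathrm iK(nx-lx')}\,d\nu .$$

Both marginals of $|\nu|$ have bounded densities. Multiplication by the integer $K$ preserves Lebesgue measure modulo one. Cauchy–Schwarz therefore yields

$$\sup_K|T_K-T_{K,M}|\le C\|B_1-B_1^{(M)}\|_{L^2(0,1)}\longrightarrow0\quad(M\to\infty).\tag{13}$$

If $\nu$ has a density, the Riemann–Lebesgue lemma and (13) give $T_K\to0$. This proves the assertion about pairs with densities.

**Mass off resonant lines.** In general, write $\nu=\nu^0+\sum_\ell\nu|_\ell$, where $|\nu^0|$ gives no mass to any resonant line. For nonzero $n$ and $l$, the image of $\nu^0$ under $(x,x')\mapsto nx-lx'\bmod1$ has no atoms. Wiener's lemma states that the squared moduli of the Fourier coefficients of an atomless finite signed measure on the circle have Cesàro limit zero. So, for fixed $M$, the absolute contribution of $\nu^0$ to $T_{K,M}$ has Cesàro limit zero.

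**Mass on resonant lines.** On $\ell=\{px-qx'=c\}$, we have $nx-lx'=(n-lp/q)x+lc/q$. The $x$-marginal of $\nu|_\ell$ is absolutely continuous. Hence the $(n,l)$ integral over $\ell$ tends to zero unless $(n,l)=r(p,q)$ for a nonzero integer $r$. In that case it equals $\nu(\ell)e^{2\pi\mathrm irKc}$.

Since $\sum_\ell|\nu|(\ell)<\infty$, the vanishing errors can be summed over $\ell$ by dominated convergence. As $M\to\infty$, the surviving terms converge, uniformly in $K$, to

$$\sum_\ell\frac{\nu(\ell)}{p_\ell q_\ell}\sum_{r\ne0}\frac{e^{2\pi\mathrm irKc_\ell}}{4\pi^2r^2}=\frac12\sum_\ell\frac{\nu(\ell)}{p_\ell q_\ell}B_2(Kc_\ell).$$

Take the Cesàro upper limit of the absolute error for fixed $M$, and then let $M\to\infty$ using (13). Summing over pairs in (12) proves (4). ∎

### A.3 Proof of Theorem 2

**Achievability.** Draw $\theta$ uniformly from $[0,1)^m$, independently of $(U,\xi)$. The scaled widths of $\mathcal P_K(\lambda,\theta)$ are uniformly bounded. Every interior point eventually lies outside the two end intervals on each axis. At such a point, (10) holds with $(K-1)A_j+\theta_j$ in place of $KA_j$.

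Given $U$, the variables $B_1((K-1)A_j(U_j)+\theta_j)$ are independent and uniform on $[-\frac12,\frac12]$. By (9), (11) and bounded convergence,

$$\int K^2\mathcal E(\mathcal P_K(\lambda,\theta))\,d\theta\longrightarrow\frac a6 .$$

Choose $\theta_K$ with value at most this average. Lemma A.2 with $r=2$ completes part 1.

**Tightness of cell widths.** For the converse, it suffices to consider $K$-grids along a subsequence on which $K^2\mathcal E$ converges to a finite limit $E_\infty$.

Fix $\eta>0$. By the uniform form of (11), there is $r\in(0,1)$ with the following property. If $G_{jj}(u)\ge\eta$, and $v,v'$ are within sup-distance $r$ of $u$ and differ only in coordinate $j$, then $d(v,v')^2\ge\frac\eta2|v-v'|^2$.

Let $H$ be the cell of such a point $u$. The box $H'=u+r(H-u)\subseteq H$ occupies a fraction $r^m$ of $H$. Draw $V$ uniformly from $H'$, and obtain $V'$ by resampling coordinate $j$ within $H'$. Then

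$$4\,\mathbb E\,d(u,V)^2\ge\mathbb E\,d(V,V')^2\ge\eta r^2\Delta_j^2/12 .$$

The distortion conditional on $U=u$ is therefore at least $c_\eta\Delta_j^2$, where $c_\eta=\eta r^{m+2}/48$. With $P_\eta(s)=\Pr(G_{jj}(U)\ge\eta\mid U_j=s)$, it follows that

$$\Pr(y_j>L)\le|\{s:P_\eta(s)<\eta\}|+\frac{K^2\mathcal E}{c_\eta\eta L^2}.$$

The first term tends to zero as $\eta\downarrow0$, because $\gamma_j>0$ almost everywhere. Thus the vectors $y$ are tight.

**Passage to the limit.** Along a further subsequence, $(U,y,b)$ converges in law to some $(U,y^*,b^*)$. By tightness and (11), $K^2d(U,\widetilde U)^2-|y\odot(\xi-b)|_G^2\to0$ in probability. Expectations of nonnegative continuous functions are lower semicontinuous under convergence in law. Integrating out $\xi$ gives

$$E_\infty\ge\frac\Sigma{12}+\mathbb E|y^*\odot b^*|^2_{G(U)},\qquad\Sigma=\sum_j\mathbb E[G_{jj}(U)(y_j^*)^2].\tag{14}$$

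In particular $\Sigma<\infty$. Since $\int(y_j\wedge L)^{-1}\le1+1/L$, Lemma A.2 gives

$$\mathbb E[G_{jj}(y_j\wedge L)^2]=\int\gamma_j(y_j\wedge L)^2\ge(1+1/L)^{-2}\Big(\int\gamma_j^{1/3}\Big)^3 .$$

Let $K\to\infty$ and then $L\to\infty$. We obtain $\Sigma\ge S_{\rm dist}$, which proves part 2.

**Pairs with densities.** Let $\chi_L$ be continuous and compactly supported on $[0,\infty)$, with $0\le\chi_L(y)\le y$ and $\chi_L(y)=y$ on $[0,L]$. Then

$$\mathbb E\big[G_{ij}(U)\chi_L(y_i)\chi_L(y_j)(b_ib_j-\delta_{ij}/12)\big]\longrightarrow0 .$$

For $i=j$, this is Lemma A.1 with weight $\gamma_j$. For $i\ne j$, it is Lemma A.1 on the square, with weight $\mathbb E[G_{ij}\mid U_i,U_j]$ times the pair density.

The integrand is bounded and continuous in $(U,y,b)$, so its expectation at $(U,y^*,b^*)$ is zero. Let $L\to\infty$, using the integrable bound

$$2|G_{ij}|y_i^*y_j^*\le G_{ii}(y_i^*)^2+G_{jj}(y_j^*)^2 .$$

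This gives $\mathbb E|y^*\odot b^*|_G^2=\Sigma/12$. Now (14) yields $E_\infty\ge S_{\rm dist}/6$, proving part 3. ∎

### A.4 Upper bounds on generation error

This subsection uses only (B). A *flux* for a density $f_\pi$ is a field $\sigma\in L^2(Q;\mathbb R^m)$ such that

$$\int\nabla\zeta\cdot\sigma=\int\zeta(f_\pi-f)\qquad\text{for all }\zeta\in C^\infty(Q).$$

A field is *solenoidal* if the left side always vanishes.

**Lemma A.3 (Flux bound).** If $f_\pi>0$ and $\sigma$ is a flux for $f_\pi$, then

$$W_2^2(\rho,\rho_{\mathcal P,\pi})\le\int\frac{|\sigma|_G^2}{\min(f,f_\pi)} .$$

*Proof.* Extended by zero, the densities $f_t=(1-t)f+tf_\pi$ solve the continuity equation on $\mathbb R^m$ with velocity $\sigma/f_t$ and finite kinetic energy. The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) represents such a solution by a random absolutely continuous curve $(V_t)$, with $V_t\sim f_t$ and $\dot V_t=(\sigma/f_t)(V_t)$. The curve stays in $Q$, and

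$$\mathbb E\,d(V_0,V_1)^2\le\mathbb E\int_0^1|\dot V_t|_G^2\,dt=\int_0^1\!\!\int\frac{|\sigma|_G^2}{f_t}.\qquad∎$$

**Lemma A.4 (Explicit transport).** On $\mathcal P_K(\lambda)$,

$$\limsup K^4W_2^2(\rho,\rho_{\mathcal P_K(\lambda),\pi})\le\frac1{720}\sum_j\int\frac{\beta_j}{\lambda_j^4}+\int\frac{|z-w/12|_G^2}{f}\tag{15}$$

in each of two cases:

- **(a)** $z\in C_c^\infty((0,1)^m;\mathbb R^m)$ and $\pi=\pi_z$;
- **(b)** $z\in L^2$ is solenoidal and $\pi=\Pi$.

*Proof.* **A flux for cell averaging.** For $F\in C^1(Q)$, let $F_j$ be its average over the grid intervals in the first $j$ coordinates. Thus $F_0=F$, and $F_m=\overline F$ is the cell average. Let $\tau_j[F](u)$ be the integral of $F_{j-1}-F_j$ in coordinate $j$, from the left endpoint of the current interval to $u_j$. It vanishes at both endpoints of each interval. Integration by parts gives

$$\int\nabla\zeta\cdot\tau[F]=\int\zeta(\overline F-F).\tag{16}$$

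Throughout the cell of $u$, we have $\partial_jF_{j-1}=\partial_jF(u)+o(1)$ uniformly. Hence

$$\tau_j[F]=\tfrac12\Delta_j^2(t_j^2-t_j)\,\partial_jF+o(K^{-2}).$$

With $\omega_j=B_2(t_j)/2$, this becomes

$$K^2\tau_j[f]=w_j\big(\omega_j-\tfrac1{12}\big)+o(1)\quad\text{uniformly}.\tag{17}$$

By (16), a flux for $f_\pi$ is $\tau[f]+K^{-2}(z-\tau[\operatorname{div}z])$ in case (a), where $\tau[\operatorname{div}z]=O(K^{-2})$. In case (b), a flux is $\tau[f]+K^{-2}z$. In both cases $f_\pi\to f$ uniformly.

**Sliding along cell faces.** For $i\ne j$, choose $k_{ij}\in C_c^\infty((0,1)^m)$ and put

$$\Psi_{ij}=k_{ij}\,\frac{B_3(KA_j(u_j))}{6K}.$$

This function is $C^1$ with compact support. So $\partial_j\Psi_{ij}\,e_i-\partial_i\Psi_{ij}\,e_j$ is solenoidal. By (10), it equals $\lambda_jk_{ij}\omega_je_i+o(1)$ uniformly. Adding $K^{-2}$ times each of these fields gives a flux $\sigma$ with

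$$K^2\sigma=z-\frac w{12}+\sum_j\omega_jv^{(j)}+o(1),\qquad v^{(j)}=w_je_j+\lambda_j\sum_{i\ne j}k_{ij}e_i .$$

On each cell, $\omega_j$ has mean zero and $\omega_i\omega_j$ has mean $\delta_{ij}/720$. Lemmas A.1 and A.3 bound the left side of (15) by

$$\int\frac{|z-w/12|_G^2}f+\frac1{720}\sum_j\int\frac{|v^{(j)}|_G^2}f .$$

**Optimizing the slide.** The components $i\ne j$ of $v^{(j)}$ range over a dense subset of $L^2$. We may therefore approximate the continuous field $w_jG_\varepsilon^{-1}e_j/(G_\varepsilon^{-1})_{jj}$, where $G_\varepsilon=G+\varepsilon I$. Its squared $G$-norm is at most $w_j^2\min_{v_j=1}|v|^2_{G_\varepsilon}$, which decreases to $w_j^2\kappa_j$ as $\varepsilon\downarrow0$. Finally, $\int_Qw_j^2\kappa_j/f=\int_0^1\beta_j/\lambda_j^4$ because $U_j$ is uniform. ∎

### A.5 Lower bounds on generation error

Assume (B) and (C). For compact $\Omega_0\subseteq\Omega$, there is $c>0$ such that

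$$d(u,v)\ge c|u-v|\qquad(u\in\Omega_0,\ v\in Q).\tag{18}$$

For nearby points this follows from (11). For the remaining pairs it follows from (C) and compactness.

**Lemma A.5 (Dual bound).** Let $\varphi_K\in C^2(Q)$ be supported in a fixed compact set $\Omega_0\subseteq\Omega$, with $\|\varphi_K\|_{C^2}\to0$. For each $\varepsilon>0$, all sufficiently large $K$, and all $\mathcal P,\pi$,

$$(1+\varepsilon)W_2^2(\rho,\rho_{\mathcal P,\pi})\ge2\int\varphi_K(f-f_\pi)-\int f|\nabla\varphi_K|^2_{G^{-1}} .$$

*Proof.* Read $|\nabla\varphi_K|_{G^{-1}}$ as zero outside $\Omega_0$. We claim that, for large $K$ and all $u,v\in Q$,

$$2(\varphi_K(u)-\varphi_K(v))\le|\nabla\varphi_K(u)|^2_{G(u)^{-1}}+(1+\varepsilon)d(u,v)^2 .\tag{19}$$

Choose $\delta>0$ so that the closed $\delta$-neighborhood $\Omega_1$ of $\Omega_0$ in $Q$ lies in $\Omega$. By (11), we may also require

$$|v-u|^2_{G(u)}\le(1+\varepsilon/2)\,d(u,v)^2\qquad(u\in\Omega_1,\ |v-u|\le\delta).$$

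If neither point lies in $\Omega_0$, then (19) is trivial. If one does and $|u-v|>\delta$, use (18) and $\|\varphi_K\|_\infty\to0$. Otherwise $u\in\Omega_1$, and Taylor's formula and Young's inequality bound the left side of (19) by

$$|\nabla\varphi_K(u)|^2_{G(u)^{-1}}+|v-u|^2_{G(u)}+\|\nabla^2\varphi_K\|_\infty|v-u|^2 .$$

By (18), the last term is at most $\frac\varepsilon2d(u,v)^2$ for large $K$. This proves (19).

By disintegration along $\mathcal D$, every coupling of $\rho$ and $\rho_{\mathcal P,\pi}$ lifts to a coupling of $f$ and $f_\pi$ with the same cost. Integrate (19) against the lift and take the infimum. ∎

**Lemma A.6 (A lower bound for every prior).** Let $\mathcal P_K$ be grids with $y_j\le L$ for a fixed $L$, and let $\pi_K$ be arbitrary priors on them. Then

$$K^4W_2^2(\rho,\rho_{\mathcal P_K,\pi_K})\ge\frac1{720}\sum_j\int_0^1\beta_jy_j^4-o(1).$$

*Proof.* **The test function.** Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, and choose $h_j\in C_c^\infty(\Omega\cap(0,1)^m)$. Let $u^{(j)}$ be $u$ with coordinate $j$ moved to the midpoint of its interval. Define

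$$\varphi_K(u)=\sum_j\Delta_j^3\,\psi(t_j)\,h_j(u^{(j)}).\tag{20}$$

This function is smooth because $\psi$ vanishes near the endpoints. Its $C^2$ norm is $O(K^{-1})$. For large $K$, it is supported in a fixed compact subset of $\Omega$.

The $j$th summand integrates to zero over every grid interval in direction $j$. Therefore

$$\int\varphi_Kf_\pi=0\qquad\text{for every prior }\pi .$$

**The linear term.** For the same reason, we may subtract $f(u^{(j)})$ from $f(u)$ when integrating the $j$th summand. Uniformly,

$$f(u)-f(u^{(j)})=\Delta_j\big((t_j-\tfrac12)\partial_jf(u^{(j)})+o(1)\big).$$

Writing $\alpha=\int_0^1\psi(t)(t-\frac12)\,dt$, we obtain

$$K^4\int\varphi_Kf=\alpha\sum_j\int y_j^4h_j\,\partial_jf+o(1).\tag{21}$$

**The quadratic term.** Uniformly,

$$K^2\nabla\varphi_K=\sum_jy_j^2\psi'(t_j)h_j(u)\,e_j+O(K^{-1}).\tag{22}$$

The cell mean of $\psi'(t_i)\psi'(t_j)$ is $\alpha'\delta_{ij}$, where $\alpha'=\int_0^1(\psi')^2$. Lemma A.1 and $(G^{-1})_{jj}=1/\kappa_j$ give

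$$K^4\int f|\nabla\varphi_K|^2_{G^{-1}}=\alpha'\sum_j\int y_j^4\,\frac{h_j^2f}{\kappa_j}+o(1).$$

Both terms are bounded in $K$, and $\varepsilon$ in Lemma A.5 is arbitrary. Hence

$$K^4W_2^2\ge\sum_j\int y_j^4\Big(2\alpha h_j\partial_jf-\alpha'\frac{h_j^2f}{\kappa_j}\Big)-o(1).\tag{23}$$

**Optimization.** The function $-B_3/6$ lies in $H_0^1(0,1)$ and has mean zero. It is therefore an $H^1$ limit of permitted functions $\psi$. Along this approximation, both $\alpha$ and $\alpha'$ tend to $\frac14\int B_2^2=1/720$.

Let $h_j$ approach $\kappa_j\partial_jf/f$ in $L^2(\Omega,(f/\kappa_j)\,du)$. This is possible because the weight is positive and continuous on $\Omega$, and $\int\kappa_j(\partial_jf)^2/f<\infty$. The bracket in (23) then converges in $L^1$ to $\kappa_j(\partial_jf)^2/(720f)$. Since $y_j\le L$, the approximation error is uniform in $K$. Integrating out the coordinates other than $j$ proves the lemma. ∎

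### A.6 Proof of Theorem 3

**Part 2.** For the upper bound, let $z\to w/12$ in $L^2$ in Lemma A.4(a). For the lower bound, use Lemma A.6 and (10).

**Part 1.** The upper bound follows from part 2 and Lemma A.2 with $r=4$.

For the converse, take any sequence of $K$-grids and priors, and fix $\varepsilon>0$. Refine each axis by inserting the multiples of $1/\lceil\varepsilon K\rceil$. The original density $f_\pi$ is constant on the refined cells, so the same generated law arises from a prior on the refined grid. That grid satisfies $y_j\le1/\varepsilon$ and $\int y_j^{-1}\le1+\varepsilon$. Lemmas A.6 and A.2 give

$$\liminf K^4W_2^2\ge\frac{S_{\rm gen}}{720(1+\varepsilon)^4}.$$

Let $\varepsilon\downarrow0$.

**Part 3.** Give $L^2(Q;\mathbb R^m)$ the inner product $\int v^\top Gv'/f$. The solenoidal fields are the orthogonal complement of $\{fG^{-1}\nabla\zeta:\zeta\in C^\infty(Q)\}$. Orthogonal projection therefore gives

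$$\min_{z\text{ solenoidal}}\int\frac{|z-w/12|_G^2}f=\frac{J(\lambda)}{144}.$$

Lemma A.4(b) now gives the upper bound in (8).

For the lower bound, add $K^{-2}\zeta/12$ to (20), with $\zeta\in C^\infty(Q)$. Lemma A.5 applies with $\Omega_0=Q$. By (16), (17) and Lemma A.1,

$$K^2\int\zeta(f-\overline f)\longrightarrow\frac1{12}\int w\cdot\nabla\zeta .$$

The cross term between $\nabla\zeta$ and (22) tends to zero by Lemma A.1, because $\int\psi'=0$. The right side of (23) thus gains

$$\frac1{144}\int\big(2\,w\cdot\nabla\zeta-f|\nabla\zeta|^2_{G^{-1}}\big).$$

Optimizing over $\psi$, the $h_j$ and $\zeta$ proves (8).

If $f$ is not constant, then $\int w\cdot\nabla f>0$. Taking $\zeta$ to be a small multiple of a smooth $C^1$ approximation of $f$ shows that $J(\lambda)>0$.

**Part 4.** The upper bound follows from $W_1\le W_2$. For the lower bound, refine as in part 1 with $\varepsilon=1$. Choose $\psi$ with $\alpha>0$. Choose the $h_j$ so that every $h_j\partial_jf$ is nonnegative and at least one is not identically zero.

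By (21) and Lemma A.2, $\int\varphi_K(f-f_\pi)\ge c'K^{-4}$ for large $K$, where $c'>0$ does not depend on the grids or priors. By (22) and (18),

$$|\varphi_K(u)-\varphi_K(v)|\le CK^{-2}d(u,v)\qquad(u,v\in Q).$$

Integrating against lifted couplings gives $W_1\ge(c'/C)K^{-2}$. ∎

### A.7 End-to-end and overcomplete bounds

*Proof of Corollary 1.* Apply the triangle inequality through $\rho$ and $\rho_{\mathcal P_K(\lambda),\Pi}$. The coupling $(X,\mathcal D(U))$ bounds the first distance by $\sqrt{\mathcal L_{\rm clean}}$. Lemma A.4(b) with $z=0$ bounds the second by $CK^{-2}$. As in RiCoTA's Theorem 2, a maximal coupling of the codes and Pinsker's inequality bound the third. ∎

*Proof of Proposition 1.* **Lifting the data law.** By the submersion theorem and compactness, there are finitely many $C^2$ charts $(x,z)\in O_n\times V_n$ inside $Q$ in which $\mathcal D(x,z)=x$, with the sets $O_n$ covering $\mathcal M$. Choose smooth compactly supported functions $\chi_n$ on $O_n$ and $k_n$ on $V_n$, with $\sum_n\chi_n^2=1$ and $\int k_n^2=1$. If $m=\dim\mathcal M$, omit $z$ and $k_n$.

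Transfer the measures $\chi_n(x)^2\varrho(x)k_n(z)^2\,d\mathrm{vol}(x)\,dz$ to $Q$, and let $F$ be the density of their sum. Then $\mathcal D_\sharp(F\,du)=\rho^*$. The chart Jacobians are $C^1$ and nonvanishing, so each summand has its square root in $H^1(Q)$. Hence $\sqrt F\in H^1(Q)$, and $I(F)=\int|\nabla F|^2/F$ is finite.

**Transport inside cells.** Let $\mu$ be the uniform law on a box with sides at most $h$. The logarithmic Sobolev inequality on an interval (Ghang et al., 2014) and tensorization give

$$\mathrm{KL}(\nu\|\mu)\le\frac{h^2}{2\pi^2}I(\nu\,|\,\mu),$$

where $I(\nu\,|\,\mu)$ is the relative Fisher information and $\pi$ is the numerical constant. By the Otto–Villani theorem (Otto and Villani, 2000; Bobkov et al., 2001), this implies the Euclidean transport inequality

$$W_2^2(\nu,\mu)\le\frac{2h^2}{\pi^2}\mathrm{KL}(\nu\|\mu).$$

Apply both inequalities to the conditional law of $F$ on each cell, and sum with the cell masses as weights. This gives $W_2^2(F,\overline F)\le(h/\pi)^4I(F)$. Take the cell masses of $F$ as the prior and push forward by the Lipschitz map $\mathcal D$. ∎
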